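# A short proof of second-order sufficient conditions for bounded strong solutions to optimal control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Bonnans, Dupuis and Pfeiffer: for problems with end-point, pure state and mixed constraints, the second-order sufficient conditions in Pontryagin form imply quadratic growth for bounded strong solutions. The hypotheses are theirs: smoothness, an inward condition, reducible touch points, Legendre forms, and stability of the mixed constraints. The last one is understood as their proof uses it, which an example shows to be necessary, and we do not need its Lipschitz rate. A pointwise inequality for an excess function and Fatou's lemma replace the decomposition principle. Evaluating the state constraint at a shifted time replaces the reduction of touch points.

**Keywords** Optimal control; second-order sufficient conditions; quadratic growth; bounded strong solutions; excess function; touch points.

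## 1 Introduction

Let $(\bar u,\bar y)$ be a feasible trajectory of an optimal control problem with cost $\phi(y_0,y_T)$, subject to end-point, pure state and mixed control-state constraints. We are interested in the following property: for every $R>\|\bar u\|_\infty$, there are $\varepsilon,\theta>0$ such that

$$\phi(y_0,y_T)-\phi(\bar y_0,\bar y_T)\ge\theta\big(\|u-\bar u\|_2^2+\|y-\bar y\|_\infty^2\big)\tag{1.1}$$

whenever $(u,y)$ is feasible, $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\varepsilon$. It contains the *quadratic growth for bounded strong solutions* of Bonnans, Dupuis and Pfeiffer [1]. Under five assumptions recalled below, their main result [1, Theorem 5.3] derives this growth from two conditions: the Hamiltonian grows quadratically for some multiplier, and each nonzero critical direction makes the Hessian of the Lagrangian positive for some multiplier satisfying Pontryagin's principle.

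Conditions of this type were developed for mixed constraints satisfying a full-rank condition by Milyutin, Osmolovskii and Maurer [9, 11]. The proof in [1], the only one we know in the present generality, extends the decomposition principle of Bonnans and Osmolovskii [3]. The touch points are first reduced to finitely many scalar constraints. The time interval is then partitioned according to the size of $u-\bar u$, and the Lagrangian is expanded with the help of auxiliary controls and trajectories.

Our proof starts from a pointwise inequality (Lemma 4.2), which shows that a sequence violating (1.1) satisfies

$$\|u^k-\bar u\|_2=O(\|y^k-\bar y\|_\infty).$$

There is therefore a single scale, $r_k=\|y^k-\bar y\|_\infty$. After division by $r_k$, a subsequence converges to a critical direction, whose state component has norm one. Fatou's lemma gives the integral term of the Hessian, and the state constraint at a time $\tau+O(r_k)$ gives the term of a touch point $\tau$. We need no decomposition of the control, auxiliary trajectory, second-order linearization, reduced problem or metric regularity theorem. No result of [1] is used.

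Several ingredients are classical. The argument by contradiction, with a multiplier depending on the limit direction, is due to McShane [8]. Hestenes [5] extended it to strong minima by means of the Weierstrass excess function, and Mookini [10] and Russak [12] applied it to control problems, the latter with state constraints. The integrated form of Lemma 4.2 is a Gårding inequality; a sufficiency proof in the calculus of variations based on such an inequality is given by Campos Cordero and Koumatos [4]. Subtracting a tangent plane to obtain lower semicontinuity goes back to Tonelli. The touch point term is Kawasaki's envelope-like effect [7], computed for control problems in [2]. Our contribution is to combine these ideas into a short proof in the generality of [1].

Two points in the statement of [1] need care; our comments refer to the version of May 2013. First, the Legendre property is assumed there for Pontryagin multipliers, but is applied to a larger set. Lemma 3.3 closes this gap, so that we keep the weaker, printed assumption. Second, the stability assumption on the mixed constraints is printed in a weaker form than the one which is used, and with the printed form the theorem is false. Section 6 gives a counterexample and shows that our result covers both natural corrections.

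Section 2 contains the setting and the assumptions. We select suitable multipliers in Section 3 and estimate the excess function in Section 4. The main result (Theorem 5.1) is proved in Section 5.

*Notations.* The value at time $t$ of a function $h$ is $h_t$, and $D$ is the derivative with respect to all variables except $t$. A bar denotes evaluation along the reference trajectory: for instance $\bar c_t=c(t,\bar u_t,\bar y_t)$, $D\bar g_t=Dg(t,\bar y_t)$ and $D\bar\phi=D\phi(\bar y_0,\bar y_T)$. Multipliers are row vectors, and vector inequalities are componentwise. The constant $C$ may change from line to line.

## 2 Setting

### 2.1 The optimal control problem

We minimize $\phi(y_0,y_T)$ over $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, subject to

$$\dot y_t=f(t,u_t,y_t),\qquad c(t,u_t,y_t)\le0,\qquad g(t,y_t)\le0\qquad\text{for a.a. }t,\tag{2.1}$$

$$\Phi^E(y_0,y_T)=0,\qquad\Phi^I(y_0,y_T)\le0.\tag{2.2}$$

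The mappings $c$, $g$ and $\Phi=(\Phi^E,\Phi^I)$ have finitely many components. A pair satisfying (2.1)–(2.2) is a *feasible trajectory*, and $(\bar u,\bar y)$ is a fixed one.

A mapping $h(t,u,y)$ is called *uniformly quasi-$C^k$* if $h(t,\cdot)$ is $C^k$ for a.a. $t$, if $D^kh(t,\cdot)$ has on each compact set a modulus of continuity independent of $t$, and if $D^jh(\cdot,u,y)\in L^\infty$ for all $(u,y)$ and $0\le j\le k$. These derivatives are then bounded on bounded sets, and Taylor's formula holds uniformly in $t$.

**Assumption 1.** The mappings $\phi$ and $\Phi$ are $C^2$, and $f,c,g$ are uniformly quasi-$C^2$. In addition, $g$ is differentiable and $D_tg$ is uniformly quasi-$C^1$.

*Remark 2.1.* If $h(t,y)$ is uniformly quasi-$C^k$ and continuous in $t$, then $h,\dots,D^kh$ exist everywhere and are continuous in $(t,y)$. Indeed, let $B$ be a closed ball. By the Arzelà–Ascoli theorem, $h(t,\cdot)$ lies for a.a. $t$ in a compact subset of $C^k(B)$. This subset is closed under pointwise limits, so it contains every $h(t,\cdot)$, and on it pointwise convergence implies $C^k$ convergence.

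In particular $g$, $Dg$ and $D^2g$ are continuous, and the state constraint holds for all $t$. Moreover $g$ is locally Lipschitz, since an everywhere differentiable function of $t$ with essentially bounded derivative is Lipschitz.

**Assumption 2.** There are $\gamma>0$ and $w\in L^\infty(0,T;\mathbb R^m)$ with $\bar c_t+D_u\bar c_tw_t\le-\gamma$ for a.a. $t$.

### 2.2 Multipliers

We set

$$H[p]:=pf,\qquad H^a[p,\nu]:=pf+\nu c,\qquad\Phi[\beta,\Psi]:=\beta\phi+\Psi\Phi.$$

Let $\lambda=(\beta,\Psi,\nu,\mu)$, where $\beta\in\mathbb R$, $\Psi=(\Psi^E,\Psi^I)$ is a vector, $\nu\in L^\infty$, and $\mu$ is a finite vector measure on $[0,T]$. We write $\lambda\in\Lambda_L$ if $\lambda\ne0$,

$$\beta,\Psi^I,\nu,\mu\ge0,\qquad\Psi\bar\Phi=0,\qquad\nu_t\bar c_t=0\ \text{ a.e.},\qquad\int_{[0,T]}d\mu_t\,\bar g_t=0,\tag{2.3}$$

and there is a costate $p$ of bounded variation such that

$$-dp_t=D_y\bar H^a_t\,dt+d\mu_t\,D\bar g_t,\qquad(-p_{0-},p_{T+})=D\bar\Phi[\beta,\Psi],\tag{2.4}$$

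$$D_u\bar H^a_t=0\quad\text{for a.a. }t.\tag{2.5}$$

Here and below, the arguments $p_t,\nu_t$ of the Hamiltonians are omitted. The costate is unique and depends linearly on $\lambda$. By integration by parts, (2.4) is equivalent to its weak form: for all $z\in W^{1,\infty}(0,T;\mathbb R^n)$,

$$D\bar\Phi[\beta,\Psi](z_0,z_T)+\int_{[0,T]}d\mu_t\,D\bar g_tz_t=\int_0^T\big(p_t\dot z_t-D_y\bar H^a_tz_t\big)\,dt.\tag{2.6}$$

Let $U(t)$ be the closure of $\{u\in\mathbb R^m:c(t,u,\bar y_t)<0\}$. For $R>\|\bar u\|_\infty$ and $\alpha\ge0$, consider the property

$$H(t,u,\bar y_t)-\bar H_t\ge\alpha|u-\bar u_t|^2\quad\text{for a.a. }t\text{ and all }u\in U(t)\text{ with }|u|\le R.\tag{2.7}$$

We denote by $\Lambda_P^R$ the set of $\lambda\in\Lambda_L$ satisfying (2.7) with $\alpha=0$. The *Pontryagin multipliers* are the elements of $\Lambda_P:=\bigcap_R\Lambda_P^R$.

### 2.3 Touch points

Let $g_i^{(1)}:=D_tg_i+Dg_i\,f$. If $g_i^{(1)}$ depends on $u$, that is, if $g_i$ is of order 1, we set $\mathcal T_{g,i}:=\emptyset$. Otherwise $\mathcal T_{g,i}$ is the set of *touch points*, the isolated zeros of $t\mapsto\bar g_{i,t}$.

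**Assumption 3.** Each $\mathcal T_{g,i}$ is a finite subset of $(0,T)$. For $\tau\in\mathcal T_{g,i}$, the second time derivative of $\bar g_i$ is defined near $\tau$ and continuous at $\tau$, and

$$\kappa_{i,\tau}:=-\frac{d^2}{dt^2}\bar g_{i,t}\Big|_{t=\tau}>0.$$

In [1], the number $-\kappa_{i,\tau}$ is written as the value of $g_i^{(2)}=D_tg_i^{(1)}+Dg_i^{(1)}f$, which presupposes that $D_tg_i^{(1)}$ exists. Of this regularity we keep, as a part of Assumption 3, only that $g_i^{(1)}$ is continuous in $t$ near $\tau$. By Remark 2.1, $Dg_i^{(1)}$ is then continuous near $(\tau,\bar y_\tau)$.

### 2.4 The second-order conditions

The *linearized trajectories* are the pairs $(v,z)\in L^2\times W^{1,2}$ with $\dot z_t=D\bar f_t(v_t,z_t)$ a.e. They form a Hilbert space. The *critical cone* $C_2$ consists of those for which

$$\begin{cases}D\bar\phi(z_0,z_T)\le0,\quad D\bar\Phi^E(z_0,z_T)=0,\\ D\bar\Phi^I_i(z_0,z_T)\le0&\text{if }\bar\Phi^I_i=0,\\ D\bar c_{i,t}(v_t,z_t)\le0&\text{for a.a. }t\text{ with }\bar c_{i,t}=0,\\ D\bar g_{i,t}z_t\le0&\text{for all }t\text{ with }\bar g_{i,t}=0.\end{cases}\tag{2.8}$$

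The *Hessian of the Lagrangian* is

$$\Omega[\lambda](v,z):=\int_0^TD^2\bar H^a_t(v_t,z_t)^2\,dt+K[\lambda](z)+S[\lambda](z),\tag{2.9}$$

where

$$K[\lambda](z):=D^2\bar\Phi[\beta,\Psi](z_0,z_T)^2+\int_{[0,T]}d\mu_t\,D^2\bar g_t(z_t)^2,$$

$$S[\lambda](z):=\sum_i\sum_{\tau\in\mathcal T_{g,i}}\mu_i(\{\tau\})\,\frac{\big(Dg_i^{(1)}(\tau,\bar y_\tau)z_\tau\big)^2}{\kappa_{i,\tau}}.$$

**Definition 2.2.** The *second-order sufficient conditions* hold if, for every $R>\|\bar u\|_\infty$:

1. some $\lambda^*\in\Lambda_P^R$ satisfies (2.7) with $\alpha>0$;
2. for each $(v,z)\in C_2\setminus\{0\}$, some $\lambda\in\Lambda_P^R$ satisfies $\Omega[\lambda](v,z)>0$.

Two assumptions remain. The first is compared with its counterpart in [1] in Section 6.

**Assumption 4.** For all $R,\eta>0$, there is $\varepsilon>0$ such that every feasible trajectory with $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\varepsilon$ satisfies $\operatorname{dist}(u_t,U(t))\le\eta$ for a.a. $t$.

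**Assumption 5.** For every $\lambda\in\Lambda_P$, $\Omega[\lambda]$ is a *Legendre form* on the space of linearized trajectories: it is weakly lower semicontinuous, and $x^k\rightharpoonup x$ together with $\Omega[\lambda](x^k)\to\Omega[\lambda](x)$ implies $x^k\to x$.

## 3 Strict multipliers

The hypotheses provide three properties, possibly for three different multipliers. In this section we obtain them for a single one. We suppose that Assumptions 1–5 and the second-order sufficient conditions hold.

**Definition 3.1.** A multiplier $\lambda\in\Lambda_L$ is *$R$-strict* if, for some $\alpha>0$, it satisfies (2.7) and the Legendre–Clebsch condition

$$D^2_{uu}\bar H^a_t(\xi)^2\ge\alpha|\xi|^2\quad\text{for a.a. }t\text{ and all }\xi\in\mathbb R^m.\tag{3.1}$$

The first lemma is classical [6].

**Lemma 3.2.** *Every $\lambda\in\Lambda_P$ satisfies (3.1) for some $\alpha>0$.*

*Proof.* Suppose not. Using a countable dense subset of the unit sphere, we find for each $j\ge1$ a unit vector $\xi_j$ and a set $E_j$ of measure in $(0,1/j]$ on which $D^2_{uu}\bar H^a_t(\xi_j)^2<1/j$. Let $v^j:=|E_j|^{-1/2}\mathbf 1_{E_j}\xi_j$, and let $z^j$ be the linearized state with $z^j_0=0$. Then $(v^j,z^j)\rightharpoonup0$ and $\|z^j\|_\infty\to0$, so that $\limsup\Omega[\lambda](v^j,z^j)\le0$. Assumption 5 forces $\|v^j\|_2\to0$, whereas $\|v^j\|_2=1$. $\square$

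**Lemma 3.3.** *For each $(v,z)\in C_2$, there is $\lambda^0\in\Lambda_P$ with $\Omega[\lambda^0](v,z)\ge0$.*

*Proof.* Let $\lambda\in\Lambda_L$. Multiplying the inequality of Assumption 2 by $\nu_t$ and using (2.3) and (2.5), we get $\gamma|\nu_t|\le p_tD_u\bar f_tw_t\le C|p_t|$. Gronwall's lemma applied to (2.4) then gives

$$\|p\|_{BV}+\|\nu\|_\infty\le CN(\lambda),\qquad N(\lambda):=\beta+|\Psi|+\sum_i\mu_i([0,T]),$$

with $C$ independent of $\lambda$. In particular $N(\lambda)>0$.

For each large integer $j$, Definition 2.2 provides $\lambda^j\in\Lambda_P^j$ with $\Omega[\lambda^j](v,z)\ge0$, and we normalize it by $N(\lambda^j)=1$. Along a subsequence, $\lambda^j$ converges weakly\* to some $\lambda^0$ and, by Helly's theorem, the costates converge boundedly a.e. to a function of bounded variation. Testing the measures against constants gives $N(\lambda^0)=1$. Since $\bar g$ and $D\bar g$ are continuous, (2.3), (2.5) and (2.6) pass to the limit. So does (2.7) with $\alpha=0$, pointwise and for every $R$. Hence $\lambda^0\in\Lambda_P$.

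The first two terms of (2.9) converge, since $D^2\bar g$ is continuous. In the third one, the coefficients of the atoms are nonnegative and $\mu^0_i(\{\tau\})\ge\limsup\mu^j_i(\{\tau\})$. Thus $\Omega[\lambda^0](v,z)\ge0$. $\square$

**Lemma 3.4.** *For every $R>\|\bar u\|_\infty$, there is an $R$-strict multiplier $\lambda$. Given $(v,z)\in C_2\setminus\{0\}$, it can be chosen with $\Omega[\lambda](v,z)>0$.*

*Proof.* Let $(v,z)\in C_2$, possibly zero. Take $\lambda^0$ from Lemma 3.3 and $\lambda^*$ from Definition 2.2. Take $\lambda^1\in\Lambda_P^R$, with $\Omega[\lambda^1](v,z)>0$ if $(v,z)\ne0$. For small $s>0$,

$$\lambda:=\lambda^0+s\lambda^1+s^2\lambda^*$$

has the required properties. Indeed, it inherits (3.1) from $\lambda^0$, the positivity of $\Omega$ from $\lambda^1$, and a positive constant in (2.7) from $\lambda^*$. $\square$

*Remark 3.5.* If Assumption 5 is made on $\Lambda_P^R$, as it is used in [1], one can take $\lambda^0=\lambda^1$. Lemma 3.3 and Assumption 2 are then unnecessary.

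## 4 The excess function

Let Assumptions 1 and 4 hold, and fix $R>\|\bar u\|_\infty$ and $\lambda\in\Lambda_L$. For a feasible trajectory $(u,y)$ with $\|u\|_\infty\le R$, we set

$$\delta u:=u-\bar u,\qquad\delta y:=y-\bar y,\qquad r:=\|\delta y\|_\infty,\qquad\delta\phi:=\phi(y_0,y_T)-\bar\phi,$$

and we define the *excess function*

$$e_t:=H(t,u_t,y_t)-\bar H_t-D_y\bar H^a_t\,\delta y_t.\tag{4.1}$$

We suppose that $r\le1$. All estimates below are uniform with respect to the trajectory and to $t$.

**Lemma 4.1.** *As $r\to0$,*

$$\beta\,\delta\phi\ge\int_0^Te_t\,dt+\tfrac12K[\lambda](\delta y)-\int_{[0,T]}d\mu_t\,g(t,y_t)+o(r^2).\tag{4.2}$$

*Proof.* By (2.2) and (2.3),

$$\beta\,\delta\phi+\int_{[0,T]}d\mu_t\,g(t,y_t)\ge\Phi[\beta,\Psi](y_0,y_T)-\bar\Phi[\beta,\Psi]+\int_{[0,T]}d\mu_t\,\big(g(t,y_t)-\bar g_t\big).$$

The right-hand side depends only on $y$, and we expand it with a remainder $o(r^2)$. The first-order term is $\int_0^Te_t\,dt$, by (2.6) with $z=\delta y$. The second-order term is $\frac12K[\lambda](\delta y)$. $\square$

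Let $q_t(v,z):=\frac12D^2\bar H^a_t(v,z)^2$, for $(v,z)\in\mathbb R^m\times\mathbb R^n$.

**Lemma 4.2.** *There is a nondecreasing function $\omega\ge0$, with $\omega(s)\to0$ as $s\to0$, such that for a.a. $t$,*

$$e_t\ge q_t(\delta u_t,\delta y_t)-\omega(|\delta u_t|+r)\,\big(|\delta u_t|^2+r^2\big).\tag{4.3}$$

*If $\lambda$ is $(R+1)$-strict with constant $\alpha$, then for $r$ small enough and a.a. $t$,*

$$e_t\ge\tfrac\alpha4|\delta u_t|^2-Cr^2.\tag{4.4}$$

*Proof.* Since $\nu_tc(t,u_t,y_t)\le0=\nu_t\bar c_t$ and $D_u\bar H^a_t=0$, we have

$$e_t\ge H^a(t,u_t,y_t)-\bar H^a_t-D\bar H^a_t(\delta u_t,\delta y_t),$$

and (4.3) follows from Taylor's formula.

Let $\lambda$ be $(R+1)$-strict. By (3.1) and Young's inequality, $q_t(\delta u_t,\delta y_t)\ge\frac\alpha3|\delta u_t|^2-Cr^2$. Fix $\eta>0$ with $\omega(2\eta)\le\alpha/12$, and let $r\le\eta$. If $|\delta u_t|\le\eta$, then (4.3) gives (4.4).

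Suppose that $|\delta u_t|>\eta$. Assumption 4 provides a point $\hat u\in U(t)$ with $|\hat u-u_t|=o(1)$ as $r\to0$, so that $|\hat u|\le R+1$ for small $r$. Since $H$ is Lipschitz on bounded sets, (2.7) yields

$$e_t\ge H(t,\hat u,\bar y_t)-\bar H_t-o(1)\ge\alpha|\delta u_t|^2-o(1).$$

This gives (4.4) as soon as the last error is at most $\frac34\alpha\eta^2$. $\square$

## 5 Quadratic growth

**Theorem 5.1.** *Let Assumptions 1–5 and the second-order sufficient conditions hold. Then for every $R>\|\bar u\|_\infty$, there are $\varepsilon,\theta>0$ such that (1.1) holds for all feasible trajectories with $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\varepsilon$.*

*Proof.* Suppose that this fails for some $R$. With the notations of Section 4, there are feasible trajectories $(u^k,y^k)$ with $\|u^k\|_\infty\le R$, $r_k\to0$ and

$$\delta\phi^k<\tfrac1k\big(\|\delta u^k\|_2^2+r_k^2\big).\tag{5.1}$$

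▷ *First step: a single scale.*

Take an $(R+1)$-strict multiplier (Lemma 3.4). Since $g(t,y^k_t)\le0$, we deduce from (4.2), (4.4) and (5.1) that for large $k$,

$$\tfrac\alpha4\|\delta u^k\|_2^2-Cr_k^2\le\beta\,\delta\phi^k\le\tfrac\beta k\big(\|\delta u^k\|_2^2+r_k^2\big).$$

Therefore, for large $k$,

$$\|\delta u^k\|_2\le Cr_k\qquad\text{and}\qquad\delta\phi^k\le Cr_k^2/k.\tag{5.2}$$

Moreover $r_k>0$, since otherwise (5.1) would read $0<0$.

▷ *Second step: a nonzero critical direction.*

Set $(v^k,z^k):=(\delta u^k,\delta y^k)/r_k$. Then $v^k$ is bounded in $L^2$, $\|z^k\|_\infty=1$, and the state equation gives $|\dot z^k_t|\le C(|v^k_t|+1)$. Along a subsequence,

$$v^k\rightharpoonup v\ \text{ in }L^2,\qquad z^k\rightharpoonup z\ \text{ in }W^{1,2},\qquad z^k\to z\ \text{ uniformly},\qquad\delta u^k\to0\ \text{ a.e.}$$

In particular $\|z\|_\infty=1$. For $h=f$ or $h=c_i$,

$$\frac{h(t,u^k_t,y^k_t)-\bar h_t}{r_k}=D\bar h_t(v^k_t,z^k_t)+O\big(r_k(|v^k_t|^2+1)\big).$$

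The remainder tends to zero in $L^1$, so the quotient converges weakly in $L^1$ to $D\bar h(v,z)$. For $h=f$ the quotient is $\dot z^k$, hence $(v,z)$ is a linearized trajectory. For $h=c_i$ it is nonpositive where $\bar c_{i,t}=0$, hence so is its limit. The corresponding quotients for $g$, $\Phi$ and $\phi$ converge pointwise, and feasibility and (5.2) give the other conditions in (2.8). Thus $(v,z)\in C_2\setminus\{0\}$.

By Lemma 3.4, we can now choose an $(R+1)$-strict multiplier $\lambda$ with

$$\Omega[\lambda](v,z)>0.\tag{5.3}$$

From here on, $e^k$, $q$, $\alpha$, $\beta$ and $\mu$ refer to this multiplier.

▷ *Third step: the integral term.*

Let $\ell_t:=D_vq_t(v_t,z_t)$, so that $\ell\in L^2$, and let

$$F^k_t:=e^k_t/r_k^2-\ell_t(v^k_t-v_t).$$

By (4.4), these functions have a common integrable lower bound:

$$F^k_t\ge\tfrac\alpha4|v^k_t|^2-C-|\ell_t|\big(|v^k_t|+|v_t|\big)\ge-C-|\ell_t|^2/\alpha-|\ell_t||v_t|.$$

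For almost every fixed $t$, we have $\delta u^k_t\to0$ and $z^k_t\to z_t$, so that (4.3) gives

$$e^k_t/r_k^2\ge q_t(v^k_t,z_t)-o(1)\big(1+|v^k_t-v_t|^2\big).$$

On the other hand, by (3.1),

$$q_t(v^k_t,z_t)\ge q_t(v_t,z_t)+\ell_t(v^k_t-v_t)+\tfrac\alpha2|v^k_t-v_t|^2.$$

The last term absorbs the error $o(1)|v^k_t-v_t|^2$, hence $\liminf F^k_t\ge q_t(v_t,z_t)$. Since $\int_0^T\ell_t(v^k_t-v_t)\,dt\to0$, Fatou's lemma yields

$$\liminf_k\frac1{r_k^2}\int_0^Te^k_t\,dt\ge\int_0^Tq_t(v_t,z_t)\,dt.\tag{5.4}$$

▷ *Fourth step: the touch points.*

Let $\tau\in\mathcal T_{g,i}$, and set

$$\kappa:=\kappa_{i,\tau},\qquad a:=Dg_i^{(1)}(\tau,\bar y_\tau)z_\tau,\qquad t_k:=\tau+r_ka/\kappa.$$

The function $x^k_t:=g_i(t,y^k_t)-\bar g_{i,t}$ is Lipschitz. Uniformly for a.a. $t$ between $\tau$ and $t_k$,

$$\dot x^k_t=g_i^{(1)}(t,y^k_t)-g_i^{(1)}(t,\bar y_t)=r_k\big(a+o(1)\big).$$

Since $\bar g_i$ attains its maximum $0$ at the interior point $\tau$, we also have $\bar g_{i,t_k}=-\frac\kappa2(t_k-\tau)^2+o(r_k^2)$. The state constraint at time $t_k$ therefore reads

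$$0\ge x^k_{t_k}+\bar g_{i,t_k}=g_i(\tau,y^k_\tau)+\frac{a^2}{2\kappa}\,r_k^2+o(r_k^2).$$

We multiply by $\mu_i(\{\tau\})$ and sum over all touch points. As $\mu\ge0$ and $g(t,y^k_t)\le0$ at all other times, we obtain

$$-\int_{[0,T]}d\mu_t\,g(t,y^k_t)\ge\tfrac12r_k^2\,S[\lambda](z)+o(r_k^2).\tag{5.5}$$

▷ *Conclusion.*

Divide (4.2) by $r_k^2$ and let $k\to\infty$. By (5.2), (5.4), (5.5) and the convergence $K[\lambda](z^k)\to K[\lambda](z)$, we get $0\ge\frac12\Omega[\lambda](v,z)$. This contradicts (5.3). $\square$

## 6 The stability assumption on the mixed constraints

Assumption 4 of [1] requires, for each feasible $(u,y)$ with $y$ close to $\bar y$, a control $\hat u$ such that

$$c(t,\hat u_t,\bar y_t)\le0\ \text{ for a.a. }t,\qquad\|u-\hat u\|_\infty=O(\|y-\bar y\|_\infty).\tag{6.1}$$

The proof in [1] then applies (2.7) to $\hat u_t$, which requires $\hat u_t\in U(t)$. However, $U(t)$ may be smaller than $U'(t):=\{u:c(t,u,\bar y_t)\le0\}$, and the difference matters.

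*Example 6.1.* Let $T=m=n=1$, and consider

$$\min\,y_1,\qquad\dot y_t=u_t^2(3-2u_t),\qquad y_0=0,\qquad(u_t-1)(u_t-2)^2\le0,$$

with $(\bar u,\bar y)=(0,0)$. Here $U(t)=(-\infty,1]$ and $U'(t)=U(t)\cup\{2\}$. Up to a positive factor, the only multiplier is given by $\beta=p=1$, $\Psi=-1$, $\nu=0$. We have $H\ge u^2$ on $U(t)$ and $\Omega(v,z)=6\|v\|_2^2$. Thus Assumptions 1, 2, 3, 5 and the sufficient conditions hold, and so does (6.1), with $\hat u=u$. Yet for every $s\in(0,1)$, the control $u=2\cdot\mathbf 1_{[0,s]}$ is feasible, with $\|y\|_\infty=4s$ and cost $-4s<0$.

The statement of [1] must therefore be read in one of two ways: either (6.1) includes $\hat u_t\in U(t)$, or $U(t)$ is replaced throughout by $U'(t)$. Theorem 5.1 covers both. In the first case, (6.1) implies our Assumption 4. In the second, it implies our Assumption 4 for $U'(t)$, and the proof applies unchanged, because it never uses the definition of $U(t)$. When $U(t)=U'(t)$ for a.a. $t$, both readings coincide with the printed statement. In all cases, the bound $O(\|y-\bar y\|_\infty)$ in (6.1) can be relaxed to $o(1)$.
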